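\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf]{titlesec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\Mix}{\mathrm{Mix}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\step}[1]{\vskip1.5ex\noindent\underline{\emph{\textbf{Step #1.}}}\ }

\title{\sffamily\bfseries On Standardized Designs, Sparse Random Projections,\\ and the Missing Mass of the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Regression on Gaussian random projections predicts almost as well as Principal Components Regression (PCR), but each new predictor involves all of the original variables. Column subsampling uses one variable per predictor and can be far worse. We ask how many variables must be combined when the columns of the design are standardized and only its spectrum is known. Regard the proportions of variance $\lambda_j$ explained by the principal components as a probability distribution. We show that the minimax bias of random projections with $k$ columns and $N$ nonzero entries is the bias of PCR plus the \emph{missing mass} $\sum_j\lambda_j(1-\lambda_j)^N$ of this distribution. This holds for every spectrum, up to absolute constant factors in the bias and in the budget. The optimum is attained by Gaussian combinations of $s=N/k$ uniformly sampled variables. We also prove that, in expectation and in the semidefinite order, such a projection is at least as good as a dense Gaussian projection with ridge penalty $3/s$, and that the constant $3$ is optimal. In particular, if PCR leaves a fraction $\tau$ of the variance unexplained, then $3/\tau$ variables per predictor suffice, regardless of dimension and coherence.
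\end{abstract}

\section{Introduction}

Compressed least squares (CLS) \cite{MM} regresses a response on $XR$, where $X\in\R^{n\times d}$ is the design and $R$ is a random $d\times k$ matrix. Slawski \cite{Slawski} showed that if $R$ is a Johnson--Lindenstrauss transform, CLS obeys a risk bound close to that of PCR with somewhat fewer than $k$ components. He left open whether column subsampling has a similar property, and closed by asking how much randomness the connection with PCR requires.

For arbitrary $X$, no method that ignores most variables can succeed, since one column may carry nearly all the variance. The usual remedy is to assume that the singular vectors are incoherent. Two features of \cite{Slawski} suggest a different route. First, regression designs are customarily \emph{standardized}, so all columns have the same norm. This fact is used there to show that earlier bounds are weak, but it is not exploited in the analysis of subsampling. Second, the two real data sets studied there are both standardized. Subsampling approximates the design as well as Gaussian projections do on the one with slow spectral decay, and clearly worse on the one with fast decay. This leads to our question.
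\begin{quote}
\emph{Given only the spectrum of a standardized design, how many variables must each random predictor combine for CLS to keep up with PCR?}
\end{quote}

\noindent\emph{Contributions and Related Work.} Theorem \ref{theo:main} answers this question for every spectrum, with matching upper and lower bounds and no logarithmic factors. The case of one variable per predictor characterizes the spectra for which column subsampling always competes with PCR. Theorem \ref{theo:ridge} compares sparse and dense projections with an optimal constant. It yields a bound that tends to that of Halko, Martinsson and Tropp \cite{HMT} as the projection becomes dense.

The closest earlier result is the bound of Frieze, Kannan and Vempala \cite{FKV} for length-squared sampling, which on standardized designs is uniform sampling. We improve on it in two respects. The sampled variables can be merged into about as many predictors as PCR uses, at the cost of one pass over them. Moreover, the additive error is replaced by the missing mass, which can be exponentially smaller and is optimal.

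The projections we use are not new. Random combinations of a few variables appear in \cite{Breiman,LHC}, and Chen and Yang \cite{CY} study sums of subsampling matrices for kernel ridge regression. Their guarantees, like those for uniform sampling in \cite{Bach,Gittens}, depend on coherence or on maximal leverage. The sparse sketches of \cite{Der,DLDM} behave like Gaussian ones but rely on leverage scores. Those of \cite{CEMT,CW,Tropp25} apply to arbitrary $X$ but have at least of the order of $d$ nonzero entries. Epperly and Webber \cite{EW} recently found the minimax sketch for relative error without a sparsity constraint. Yang \cite{Yang} shows that subsampling asymptotically matches Gaussian projections for Haar-typical singular vectors, whereas we treat the worst case. An asymptotic equivalence between sketching and additional ridge regularization is given in \cite{LeJeune}; Theorem \ref{theo:ridge} is a finite-sample inequality for the effect of sparsity. An essential tool in the proof of Theorem \ref{theo:main} is Tropp's Gaussian comparison \cite{Tropp25}.

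\vskip1ex\noindent\emph{Outline.} \S\ref{sec:background} fixes the setting and recalls existing bounds. The results are stated and discussed in \S\ref{sec:main}. Consequences and variants follow in \S\ref{sec:further}, and \S\ref{sec:conclusion} concludes. Proofs are in the appendix.

\vskip1ex\noindent\emph{Notation.} We put $[m]=\{1,\dots,m\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For a matrix $A$, $P_A$ is the orthogonal projection onto its range, and $\nn{A}_F$, $\nn{A}_2$ are its Frobenius and spectral norms. The semidefinite order is $\preceq$, and $e_1,e_2,\dots$ are the canonical basis vectors.

\section{Background}\label{sec:background}

\subsection{General setting}

As in \cite{Slawski}, the design is fixed and $y=f+\xi$, where the entries of $\xi$ are uncorrelated with mean zero and variance $\sigma^2$. Let $Xw^*=P_Xf$. The excess risk of least squares on $XR$ is
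\begin{equation}\label{eq:risk}
\mathcal E(R)=\nn{(I-P_{XR})Xw^*}_2^2/n+\sigma^2\,\mathrm{rank}(XR)/n .
\end{equation}
We call $X$ \emph{standardized} if each column satisfies $\nn{X_j}_2^2=n$. Let $p$ be the rank of $X$, let $X=U\Sigma V^\T$ be its thin SVD with $\sigma_1\ge\dots\ge\sigma_p>0$, and put $\alpha^*=V^\T w^*$. The \emph{spectrum} of $X$ is the probability vector $\lambda$ with $\lambda_j=\sigma_j^2/(nd)$. We define
\[
\tau(r)=\sum_{j>r}\lambda_j,\qquad
M(N)=\sum_{j=1}^p\lambda_j(1-\lambda_j)^N,\qquad
\delta(R)=\frac{\nn{(I-P_{XR})X}_F^2}{\nn{X}_F^2}.
\]
Here $\tau(r)$ is the fraction of variance left unexplained by $r$ principal components. The quantity $M(N)$ is the expected missing mass \cite{Good}, that is, the expected total probability of the indices not seen in $N$ independent draws from $\lambda$. Since at most $N$ indices are seen,
\begin{equation}\label{eq:tauM}
\tau(N)\le M(N).
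\end{equation}
Up to normalization, $\delta(R)$ is the quantity bounded in Theorem 1 of \cite{Slawski}. Suppose that $w^*$ is uniform on the unit sphere, as in the simulations of that paper. Then the average of the bias term in \eqref{eq:risk} is exactly $\delta(R)$, and for PCR with $r$ components it is $\tau(r)$.

\subsection{Existing bounds}

For a dense Gaussian $R$ with $k\ge r+2$ columns, the proof of \cite[Theorem 10.5]{HMT} gives
\begin{equation}\label{eq:hmt}
\E[\delta(R)]\le\tau(r)+\frac{r}{k-r-1}\,\tau(r).
\end{equation}
If instead $R$ selects $N$ columns of a standardized design uniformly with replacement, then by \cite{FKV}, in the form given in \cite{DRVW},
\begin{equation}\label{eq:fkv}
\E[\delta(R)]\le\min_r\Big\{\tau(r)+\frac rN\Big\}=\sum_{j=1}^p\Big(\lambda_j\wedge\frac1N\Big).
\end{equation}
To reach an error of order $\tau(r)$, the first method reads all $d$ variables and produces $O(r)$ predictors. The second reads $r/\tau(r)$ variables but keeps each as a predictor, which can inflate the variance in \eqref{eq:risk} by the factor $1/\tau(r)$.

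\section{Analysis of sparse CLS}\label{sec:main}

\subsection{The random projections}

\begin{defn}
We write $R\sim\Mix(k,s)$ if $R$ has $k$ independent columns, each distributed as $s^{-1/2}\sum_{l=1}^s g_le_{J_l}$. Here $g_l\sim N(0,1)$, $J_l$ is uniform on $[d]$, and all these variables are independent.
\end{defn}

Such a matrix has at most $ks$ nonzero entries. The case $s=1$ is column subsampling with replacement. As $s\to\infty$, $R$ converges in law to a matrix with i.i.d.\ $N(0,1/d)$ entries.

\subsection{Main result}

\begin{theo}\label{theo:main}
There is an absolute integer constant $C$ such that the following holds for every spectrum $\lambda=(\lambda_1,\dots,\lambda_p)$ and all positive integers $k,s,N$.
\begin{itemize}
\item[i)] If $R\sim\Mix(Ck,s)$, then for every standardized design with spectrum $\lambda$,
\[
\E[\delta(R)]\le 6\,\tau(k)+13\,M(ks).
\]
\item[ii)] Let $n,d\ge p$, and let $R$ be any random $d\times k$ matrix with at most $N$ nonzero rows. There is a standardized $n\times d$ design with spectrum $\lambda$ for which
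\[
\E[\delta(R)]\ge\tau(k)\vee\{M(N)-\varepsilon_d\},\qquad \varepsilon_d=\frac{N(N+4p)}{2d}.
\]
\end{itemize}
\end{theo}

Take $N=ks$ and let $d\to\infty$. No random projection with $k$ columns that reads $N$ variables can guarantee an error below $\frac12\{\tau(k)+M(N)\}$. This is so even if its law depends on $\lambda$ and it mixes those variables densely. With a constant multiple of the budget, $\Mix$ attains that error up to a constant factor, although it uses each sampled variable only once.

The proof gives $C=9000$, and we have not tried to reduce this value. Realistic constants come from the next theorem. For $\mu>0$, let
\[
H_\mu(R)=XR\,(R^\T X^\T XR+n\mu I)^{-1}R^\T X^\T
\]
be the hat matrix of ridge regression on $XR$, and put $H_0(R)=P_{XR}$.

\begin{theo}\label{theo:ridge}
Let $X$ be standardized, let $R\sim\Mix(k,s)$, and let $G$ be a $d\times k$ matrix with i.i.d.\ $N(0,1/d)$ entries. Then for all $\mu\ge0$,
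\begin{equation}\label{eq:ridge}
\E[H_\mu(R)]\succeq\E[H_{\mu+3/s}(G)].
\end{equation}
The number $3$ cannot be replaced by a smaller absolute constant, even for $\mu=0$.
\end{theo}

\begin{coro}\label{coro:explicit}
Let $X$ be standardized and $R\sim\Mix(k,s)$. For $r\in[p]$ with $k\ge r+2$, and for every $w^*$,
\begin{align}
\E[\delta(R)]&\le\tau(r)+\frac{r}{k-r-1}\Big(\tau(r)+\frac3s\Big),\label{eq:explicit}\\
\E[\mathcal E(R)]&\le\frac1n\sum_{j>r}\sigma_j^2(\alpha_j^*)^2+\frac{d\,\{\tau(r)+3/s\}}{k-r-1}\sum_{j\le r}(\alpha_j^*)^2+\sigma^2\frac kn.\label{eq:explicitrisk}
\end{align}
\end{coro}

As $s\to\infty$, \eqref{eq:explicit} becomes \eqref{eq:hmt}. For $k\gg r$, the extra term is about $3r/(ks)$. This is of the order that \eqref{eq:fkv} gives when all $ks$ sampled variables are kept as separate predictors.

\subsection{Comparison of PCR and sparse CLS}

\textbf{Statistical performance.} The first term in \eqref{eq:explicitrisk} is the exact bias of PCR. If $s\ge3/\tau(r)$ and $k\ge r+1+2r/\epsilon$, then
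\[
\E[\delta(R)]\le(1+\epsilon)\tau(r),\qquad
\E[\mathcal E(R)]\le(1+\epsilon)\,d\,\nn{\alpha^*}_\infty^2\,\tau(r)+\sigma^2k/n .
\]
The second inequality is the bound for PCR in \cite[\S2.2]{Slawski}, apart from the factor $1+\epsilon$ and $k$ in place of $r$. For example, suppose that $r$ components explain $90\%$ of the variance. Then $5r+1$ combinations of $30$ variables each explain at least $85\%$ on average, while \eqref{eq:hmt} guarantees $87.5\%$ for dense projections.

Theorem \ref{theo:main} determines when fewer variables suffice. An error $O(\tau(r))$ can be guaranteed with $O(r)$ predictors of $s$ variables each if and only if $M(N)=O(\tau(r))$ for some $N=O(rs)$. We evaluate this criterion for the three scenarios of \cite{Slawski} and for a spiked spectrum. In (P) and (E), $p$ is taken large enough and constants depend on the decay parameter.

\vskip1ex\noindent\textbf{Scenario (F): flat spectrum.} If $\lambda_j=1/p$ and $r\le p/2$, then $\tau(r)\ge1/2$, and $s=1$ trivially suffices.

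\vskip1ex\noindent\textbf{Scenario (P): polynomial decay.} Let $\lambda_j\propto j^{-q}$ with $q>1$. Then $\tau(r)=\Theta(r^{1-q})$, and splitting the sum at $j=N^{1/q}$ gives $M(N)=\Theta(N^{(1-q)/q})$. Hence $s=\Theta(r^{q-1})=\Theta(1/\tau(r))$ is necessary and sufficient.

\vskip1ex\noindent\textbf{Scenario (E): exponential decay.} Let $\lambda_j\propto\theta^j$ with $\theta\in(0,1)$. Then $\tau(r)=\Theta(\theta^r)$. The missing mass is dominated by the terms with $\lambda_j$ of order $1/N$, so $M(N)=\Theta(1/N)$, whereas \eqref{eq:fkv} is of order $\log(N)/N$. Hence $s=\Theta(\theta^{-r}/r)$ is necessary and sufficient.

\vskip1ex\noindent\textbf{Scenario (S): spiked spectrum.} Let $\lambda_1=\dots=\lambda_r=(1-\tau)/r$ with $r\ge2$ and $\tau\le1/2$. Then $\frac12 4^{-N/r}\le M(N)\le\tau+e^{-N/(2r)}$. Hence $s=\Theta(\log(1/\tau))$ is necessary and sufficient. Only $O(r\log(1/\tau))$ variables are read, where \eqref{eq:fkv} asks for $r/\tau$.

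\vskip2ex\noindent\textbf{Computational cost.} Forming $XR$ takes $O(nks)$ operations, against $O(nkd)$ for a dense $R$. Only the sampled columns need to be read and standardized, so the cost does not depend on $d$.

\section{Further topics}\label{sec:further}

\subsection{Excess risk on a budget of variables}

Let $\bar{\mathcal E}(R)=\delta(R)+\sigma^2\mathrm{rank}(XR)/n$ be the excess risk averaged over $w^*$ uniform on the unit sphere. The corresponding risk of optimally tuned PCR is $\bar{\mathcal E}_{\rm PCR}=\min_{0\le r\le p}\{\tau(r)+\sigma^2r/n\}$.

\begin{coro}\label{coro:risk}
Fix $\lambda$, $\sigma^2$, $N\ge1$ and $n,d\ge p$. There is a random $R$ with at most $2CN$ nonzero entries such that
\[
\E[\bar{\mathcal E}(R)]\le C\,\bar{\mathcal E}_{\rm PCR}+19\,M(N)
\]
for all standardized $n\times d$ designs with spectrum $\lambda$. Conversely, every random $R$ with at most $N$ nonzero rows satisfies $\E[\bar{\mathcal E}(R)]\ge\bar{\mathcal E}_{\rm PCR}\vee\{M(N)-\varepsilon_d\}$ for one of these designs.
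\end{coro}

The statistical price of reading only $N$ variables is therefore the missing mass, also when the variance is taken into account.

\subsection{Column subsampling}

A sample without replacement can be coupled so as to contain a sample of the same size drawn with replacement. Theorem \ref{theo:main} with $s=1$ therefore applies to the subsampling scheme of \cite{Slawski}. Let $L$ be a positive integer. If $M(Lr)\le L'\tau(r)$, then $CLr$ sampled columns have expected error at most $(6+13L')\tau(r)$. Conversely, if $Lr$ sampled columns have expected error at most $L'\tau(r)$ on all standardized designs with spectrum $\lambda$, then $M(Lr)\le L'\tau(r)$.

This settles the open problem of \cite{Slawski} for guarantees that depend on the spectrum alone. In the worst case, subsampling needs $\Theta(r^q)$ columns in scenario (P) and $\Theta(\theta^{-r})$ in scenario (E). Thus the fast decay that favors PCR also widens the gap to subsampling. The two data sets in \cite{Slawski} show the same pattern, although a worst-case result cannot explain an individual data set.

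\subsection{Other designs and other weights}

The upper bounds use standardization only through one fact: the sampled columns, scaled to unit length, are i.i.d.\ with second moment $XX^\T/\nn{X}_F^2$. The bounds on $\delta(R)$ thus hold for \emph{any} nonzero $X$, with $\lambda_j=\sigma_j^2/\nn X_F^2$, if columns are drawn with probabilities proportional to their squared norms and normalized before mixing.

If the Gaussian weights are replaced by random signs, Theorem \ref{theo:main} i) holds with an additional term $e^{-k}$; see the end of Appendix \ref{app:upper}. Some additional term is needed. If all columns of $X$ coincide and $s=2$, each predictor vanishes with probability $1/2$, while $\tau(k)=M(ks)=0$.

\section{Conclusion}\label{sec:conclusion}

On standardized designs, the two resources of a random projection contribute separately to its worst-case error. The number of predictors enters through the tail of the spectrum, and the number of variables read enters through its missing mass. Our lower bound concerns $d$ large relative to the budget, and we have not determined the minimax error when $N$ is comparable to $d$ or larger. The sharp constants in Theorem \ref{theo:main} and an analogue of Theorem \ref{theo:ridge} for sign weights also remain open.

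\appendix

\section{Proof of Theorem \ref{theo:ridge}}

Throughout the appendix, $a_j=X_j/\sqrt n$. These are unit vectors, and
\[
K:=\frac1d\sum_{j=1}^d a_ja_j^\T=U\diag(\lambda)U^\T,\qquad \delta(R)=\tr\{K(I-P_{XR})\}.
\]
The columns $z_i$ of $XR/\sqrt n$ are i.i.d.\ copies of $s^{-1/2}\sum_l g_la_{J_l}$. The columns $\gamma_i$ of $XG/\sqrt n$ are i.i.d.\ $N(0,K)$. We first compare a single column of each kind.

\begin{lemma}\label{lem:one}
Let $v_1,\dots,v_s$ be i.i.d.\ random vectors with $\nn{v_l}_2\le1$ and $\E[v_lv_l^\T]=\Psi$, independent of the $g_l$. Let $z=s^{-1/2}\sum_lg_lv_l$ and $\gamma\sim N(0,\Psi)$. Then for $\mu>0$,
\[
\E\Big[\frac{zz^\T}{\mu+\nn z_2^2}\Big]\succeq\E\Big[\frac{\gamma\gamma^\T}{\mu+3/s+\nn\gamma_2^2}\Big].
\]
\end{lemma}

\begin{proof}
Fix $\theta>0$, and put $h=\theta/s$ and $\rho=(1+h)^{-1/2}$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
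\E[\gamma\gamma^\T e^{-\theta\nn\gamma_2^2/2}]=\det(I+\theta\Psi)^{-1/2}\,\Psi(I+\theta\Psi)^{-1}.
\end{equation}
Let $\Phi_l=I+h\sum_{i\le l}v_iv_i^\T$ and $\omega=\det(\Phi_s)^{-1/2}$. Write $\widetilde\E$ for expectation under the law of $(v_1,\dots,v_s)$ reweighted by $\omega/\E[\omega]$. Given the $v_l$, the vector $z$ is centered Gaussian with covariance $(\Phi_s-I)/\theta$. Formula \eqref{eq:gauss}, applied conditionally, yields
\begin{equation}\label{eq:tilt}
\E[zz^\T e^{-\theta\nn z_2^2/2}]=\theta^{-1}\E[\omega]\,\big(I-\widetilde\E[\Phi_s^{-1}]\big).
\end{equation}
Since $\det(\cdot)^{-1/2}$ is convex on positive definite matrices, $\E[\omega]\ge\det(I+\theta\Psi)^{-1/2}$.

Let $\omega_{-l}$ be defined like $\omega$ with $v_l$ omitted. The matrix determinant lemma gives $\rho\,\omega_{-l}\le\omega\le\omega_{-l}$. As $v_l$ is independent of the other vectors,
\[
\widetilde\E[v_lv_l^\T\mid v_1,\dots,v_{l-1}]
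=\frac{\E[\omega\,v_lv_l^\T\mid v_1,\dots,v_{l-1}]}{\E[\omega\mid v_1,\dots,v_{l-1}]}\succeq\rho\Psi .
\]
By the Sherman--Morrison formula, $\Phi_l^{-1}\preceq\Phi_{l-1}^{-1}-h\rho^2\,\Phi_{l-1}^{-1}v_lv_l^\T\Phi_{l-1}^{-1}$. The means $A_l=\widetilde\E[\Phi_l^{-1}]$ therefore obey a recursion similar to the one in \cite{CETW}:
\[
A_l\preceq A_{l-1}-h\rho^3\,\widetilde\E[\Phi_{l-1}^{-1}\Psi\Phi_{l-1}^{-1}]
\preceq A_{l-1}-h\rho^3A_{l-1}\Psi A_{l-1}
\preceq(A_{l-1}^{-1}+h\rho^3\Psi)^{-1}.
\]
The second step is Jensen's inequality. The third uses $I-Y\preceq(I+Y)^{-1}$ for $Y\succeq0$. Starting from $A_0=I$, we get $A_s\preceq(I+\theta\rho^3\Psi)^{-1}$, and hence $I-A_s\succeq\rho^3\theta\Psi(I+\theta\Psi)^{-1}$. Since $\rho^3\ge e^{-3\theta/(2s)}$, \eqref{eq:gauss} and \eqref{eq:tilt} give
\[
\E[zz^\T e^{-\theta\nn z_2^2/2}]\succeq\E[\gamma\gamma^\T e^{-\theta(\nn\gamma_2^2+3/s)/2}].
\]
Multiply by $\frac12e^{-\theta\mu/2}$ and integrate over $\theta\in(0,\infty)$.
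\end{proof}

\noindent\emph{The inequality.} We exchange the columns one at a time, as in Lindeberg's method. Let $\mu>0$, $\mu'=\mu+3/s$ and
\[
T_i=\Big(I+\frac1\mu\sum_{j\le i}z_jz_j^\T+\frac1{\mu'}\sum_{j>i}\gamma_j\gamma_j^\T\Big)^{-1},\qquad 0\le i\le k,
\]
with $R$ and $G$ independent. Then $T_k=I-H_\mu(R)$ and $T_0=I-H_{\mu'}(G)$. Let $Q$ be defined like $T_i$ with the $i$-th summand omitted. Then $0\prec Q\preceq I$, and
\[
T_i=Q-\frac{Qz_iz_i^\T Q}{\mu+z_i^\T Qz_i},\qquad
T_{i-1}=Q-\frac{Q\gamma_i\gamma_i^\T Q}{\mu'+\gamma_i^\T Q\gamma_i}.
\]
Lemma \ref{lem:one}, applied conditionally on $Q$ with $v_l=Q^{1/2}a_{J_l}$, shows that $\E[T_i]\preceq\E[T_{i-1}]$. This proves \eqref{eq:ridge} for $\mu>0$. The case $\mu=0$ follows by bounded convergence.

\vskip1ex\noindent\emph{Optimality of the constant.} Suppose that $\E[P_{XR}]\succeq\E[H_{c/s}(G)]$ always holds, for some $c>0$. Fix $k,s\ge2$ and $t\in(0,1)$. Take $n=d+1$, $a_1=e_1$, and $a_j=\sqrt t\,e_j+\sqrt{1-t}\,e_{d+1}$ for $2\le j\le d$. We compare the $(1,1)$ entries as $d\to\infty$. Let $x^\T$ be the first row of $XG/\sqrt n$ or of $XR/\sqrt n$, and let $Y$ consist of the remaining rows. The $(1,1)$ entry of $H_\mu$ is $\eta/(1+\eta)$, where $\eta=x^\T(Y^\T Y+\mu I)^{-1}x$.

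For $G$, the vector $x\sim N(0,I/d)$ is independent of $Y$. The matrix $Y^\T Y$ is the sum of a rank-one matrix and a matrix converging in probability to $tI_k$. Using $\eta/(1+\eta)\ge\eta-\eta^2$ and eigenvalue interlacing, we find
\[
\liminf_{d\to\infty}\,d\,\E[H_{c/s}(G)]_{11}\ge\frac{k-1}{t+c/s}.
\]
For $R$, the entry vanishes unless index $1$ is drawn, which has probability at most $ks/d$. The probability that in addition some index is drawn twice is $O(d^{-2})$. Otherwise index $1$ occurs once, say in the first column with weight $g$. In that case $Y^\T Y\succeq(t/s)\diag(\chi^2_{s-1},\chi_s^2,\dots,\chi_s^2)$, with chi-square variables independent of $g$. Thus $\eta\le g^2/(t\chi_{s-1}^2)$, and
\[
\limsup_{d\to\infty}\,d\,\E[P_{XR}]_{11}\le ks\,\E\Big[\frac{g^2}{g^2+t\chi_{s-1}^2}\Big]=ks\,\E\Big[\frac1{\chi_3^2+t\chi_{s-1}^2}\Big],
\]
because the size-biased version of $\chi_1^2$ is $\chi_3^2$. Compare the two limits and let $k\to\infty$. Then put $t=b/s$ and let $s\to\infty$. We obtain, for every $b>0$,
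\[
\frac1b-\frac c{b^2}\le\frac1{b+c}\le\E\Big[\frac1{b+\chi_3^2}\Big]\le\frac1b-\frac3{b^2}+\frac{15}{b^3}.
\]
Letting $b\to\infty$ gives $c\ge3$. \qed

\section{Proof of Corollary \ref{coro:explicit}}

Put $\mu=3/s$ and $Y=\diag(\lambda)^{1/2}\Omega$, where $\Omega=\sqrt d\,V^\T G$ is a standard Gaussian $p\times k$ matrix. By Theorem \ref{theo:ridge},
\[
U^\T\E[I-P_{XR}]\,U\preceq\E[T],\qquad T=(I+YY^\T/\mu)^{-1}.
\]
The matrix $\E[T]$ is diagonal, since the law of $Y$ is invariant under sign changes of rows. For $j>r$, we use $T_{jj}\le1$.

For $j\le r$, we follow \cite{HMT}. Let $\Omega_r$ and $\Omega_{r+}$ contain the first $r$ and the remaining rows of $\Omega$. In the formula $T_{jj}=\min_x\{\nn{e_j-Yx}_2^2+\mu\nn x_2^2\}$, choose $x=\lambda_j^{-1/2}\Omega_r^\T(\Omega_r\Omega_r^\T)^{-1}e_j$. The first $r$ entries of $e_j-Yx$ then vanish, and $x$ is independent of $\Omega_{r+}$. The mean of an inverse Wishart matrix gives
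\[
\E[T_{jj}]\le\{\tau(r)+\mu\}\,\E[\nn x_2^2]=\frac{\tau(r)+\mu}{\lambda_j(k-r-1)}.
\]
Finally, $\E[\delta(R)]\le\sum_j\lambda_j\E[T_{jj}]$, and the expected bias in \eqref{eq:risk} is at most $d\sum_j\lambda_j(\alpha_j^*)^2\E[T_{jj}]$. Both claims follow. \qed

\section{Proof of Theorem \ref{theo:main} i)}\label{app:upper}

If $p=1$, then $\delta(R)=0$ almost surely, so assume $p\ge2$. Step 1 reduces the problem to the leading principal subspace. Step 2 counts the directions in that subspace which the projection covers poorly. Step 3 gives a cruder bound with a much smaller failure probability. Step 4 combines these bounds with \eqref{eq:explicit} on three independent blocks of columns. In Steps 1 to 3, $R\sim\Mix(m,s)$, $r\in[p]$ and $m\ge64r$.

\step{1} Let $U_r$ contain the first $r$ columns of $U$, and put
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_r),\quad h_i=U_r^\T z_i,\quad z_i^+=z_i-U_rh_i,\quad S=\sum_{i=1}^mh_ih_i^\T .
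\]
Note that $\E[\nn{z_i^+}_2^2]=\tau(r)$. The matrix $\Pi=U_r^\T(I-P_{XR})U_r$ satisfies $0\preceq\Pi\preceq I$. Since $(I-P_{XR})z_i=0$, we have $h_i^\T\Pi h_i=\nn{(I-P_{XR})z_i^+}_2^2$. Therefore
\begin{equation}\label{eq:reduce}
\delta(R)\le\tau(r)+\tr(\Lambda\Pi),\qquad \tr(S\Pi)\le\sum_{i=1}^m\nn{z_i^+}_2^2 .
\end{equation}
For $u\ge0$, let $\nu(u)$ be the number of eigenvalues of $\Lambda-4S/m$ that exceed $u$. The sum of the positive eigenvalues of this matrix is $\int_0^\infty\nu(u)\,du$, so \eqref{eq:reduce} implies
\begin{equation}\label{eq:layer}
\delta(R)\le\tau(r)+\frac4m\sum_{i=1}^m\nn{z_i^+}_2^2+\int_0^\infty\nu(u)\,du .
\end{equation}
The first two terms together have expectation $5\tau(r)$.

\step{2} For $D=0$, the next lemma is inequality (1.6) of Tropp \cite{Tropp25}. We need a shift $D$, so we include a short proof based on his idea.

\begin{lemma}\label{lem:tropp}
Let $W,W_1,\dots,W_m$ be i.i.d.\ positive semidefinite $r\times r$ matrices with finite moments of all orders. Let $Z$ be a symmetric Gaussian matrix with $\E[Z]=m\E[W]$ and $\mathrm{Var}(\tr(AZ))=m\E[\{\tr(AW)\}^2]$ for all symmetric $A$. Then for every symmetric $D$,
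\[
\E\Big[\tr\exp\Big(D-\sum_{i=1}^mW_i\Big)\Big]\le2\,\E[\tr\exp(D-Z)].
\]
\end{lemma}

\begin{proof}
Put $F(A)=\tr e^{D-A}$. Stahl's theorem \cite{Stahl} states that for symmetric $A$ and $W\succeq0$, the function $x\mapsto F(A+xW)$ is the Laplace transform of a positive measure on $[0,\infty)$. Its third derivative is thus nonpositive, and Taylor's theorem gives
\[
\Delta(A,W):=F(A+W)-F(A)-F'(A)[W]-\tfrac12F''(A)[W,W]\le0 .
\]
Let $(Y_t)$ be a compound Poisson process with rate $m$ and jumps distributed as $W$. Let $(Z_t)$ be a matrix Brownian motion with drift such that $Z_1$ has the law of $Z$. Take these processes and $W$ to be independent. Subtracting the two generators gives
\[
\frac{d}{dt}\E[F(Y_t+Z_{1-t})]=m\,\E[\Delta(Y_t+Z_{1-t},W)]\le0 .
\]
To justify the differentiation, note that $|F^{(j)}(A)[H,\dots,H]|\le\nn H_2^jF(A)$ by Duhamel's formula and H\"older's inequality, and that $F(Y+A)\le re^{\nn D_2+\nn A_2}$ for $Y\succeq0$. Hence $\E[F(Y_1)]\le\E[F(Z)]$.

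The function $F$ is positive and decreasing in the semidefinite order, and a Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$. So $\E[F(Y_1)]\ge\frac12\E[F(\sum_{i\le m}W_i)]$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\beta_j=s\wedge(2\lambda_j)^{-1}$. For all $u\ge0$,
\[
\E[\nu(u)]\le2\sum_{j=1}^r\exp\Big\{-\frac m{48}\,\beta_j(\lambda_j+u)\Big\}.
\]
\end{lemma}

\begin{proof}
The number of positive eigenvalues is invariant under congruence, which lets us scale each principal direction separately. Let $B=\diag(\beta_1/12,\dots,\beta_r/12)^{1/2}$, and put
\[
L=B\Lambda B,\qquad D=\tfrac m4B(\Lambda-uI)B,\qquad b_j=BU_r^\T a_j,\qquad W_i=Bh_ih_i^\T B .
\]
The matrices $L$ and $D$ are diagonal, with $L_{jj}\le1/24$. Moreover, $\nn{b_j}_2^2\le s/12$ and $\frac1d\sum_jb_jb_j^\T=L=\E[W_i]$. The matrix $D-\sum_iW_i=\frac m4B(\Lambda-4S/m-uI)B$ has exactly $\nu(u)$ positive eigenvalues, so $\nu(u)\le\tr\exp(D-\sum_iW_i)$.

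Expanding the fourth moments of the $g_l$ gives, for symmetric $A$,
\begin{equation}\label{eq:fourth}
\E[\{\tr(AW_i)\}^2]=\Big(1-\frac1s\Big)\big[\{\tr(AL)\}^2+2\tr(ALAL)\big]+\frac3{sd}\sum_{j=1}^d(b_j^\T Ab_j)^2 .
\end{equation}
In Lemma \ref{lem:tropp} we may therefore take
\[
Z=mL+c\,(\zeta_0L+L^{1/2}\Xi L^{1/2})+\sqrt{\frac{3m}{sd}}\sum_{j=1}^d\zeta_jb_jb_j^\T,\qquad c=\sqrt{m(1-1/s)} .
\]
Here the $\zeta_j$ are i.i.d.\ $N(0,1)$. The symmetric $r\times r$ matrix $\Xi$ is independent of them and has independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. We use two standard facts.
\begin{itemize}
\item[(a)] For fixed symmetric $A$ and $A_j$, $\E[\tr\exp(A+\sum_j\zeta_jA_j)]\le\tr\exp(A+\frac12\sum_jA_j^2)$. This is a consequence of Lieb's concavity theorem \cite{Tropp12}.
\item[(b)] For $x\ge0$, $\E[e^{x\lambda_{\max}(\Xi)}]\le e^{2x\sqrt r+x^2}$. This follows from $\E[\lambda_{\max}(\Xi)]\le2\sqrt r$ and Gaussian concentration \cite{DS}.
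\end{itemize}
Apply (a) to the last term of $Z$, noting that $\frac{3m}{2sd}\sum_j\nn{b_j}_2^2b_jb_j^\T\preceq\frac m8L$. Next use $-L^{1/2}\Xi L^{1/2}\preceq\lambda_{\max}(-\Xi)L$ and the monotonicity of $\tr\exp$. Only diagonal matrices remain, and (b) gives
\[
\E[\tr e^{D-Z}]\le\sum_{j=1}^r\exp\Big\{D_{jj}-\tfrac78mL_{jj}+2\sqrt{mr}\,L_{jj}+\tfrac32mL_{jj}^2\Big\}
\le\sum_{j=1}^r\exp\{D_{jj}-\tfrac12mL_{jj}\}.
\]
The last step uses $2\sqrt{mr}\le m/4$ and $L_{jj}\le1/24$. Finally, $D_{jj}-\frac12mL_{jj}=-\frac m{48}\beta_j(\lambda_j+u)$.
\end{proof}

\step{3} The following lemma is a small-ball bound in the spirit of \cite{KM}. Its proof uses a sample compression argument.

\begin{lemma}\label{lem:small}
Let $\kappa=(1-\lambda_r)^s$, and suppose that $\kappa\le\kappa_0:=18^{-8}$. There is an event $\mathcal G$, determined by $R$, such that
\[
\p(\mathcal G^c)\le\kappa^{m/16},\qquad \E[\delta(R)\mathbf 1_{\mathcal G}]\le2600\,m\,\tau(r).
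\]
\end{lemma}

\begin{proof}
Put $w_i=\Lambda^{-1/2}h_i$ and fix a unit vector $v\in\R^r$. Let $\eta=\nn{\Lambda^{-1/2}v}_2^{-2}\in[\lambda_r,\lambda_1]$, so that $b=\sqrt\eta\,U_r\Lambda^{-1/2}v$ is a unit vector. Given the sampled indices, $v^\T w_i$ is centered Gaussian with variance $(s\eta)^{-1}\sum_l(b^\T a_{J_l})^2$. The summands are i.i.d., lie in $[0,1]$ and have mean $\eta$. By \cite[Theorem 1]{Hoeffding}, this variance is at most $1/4$ with probability at most $\exp\{-s\,\mathrm{KL}(\eta/4\,\|\,\eta)\}$, where KL is the binary relative entropy. Now
\[
\mathrm{KL}(\eta/4\,\|\,\eta)=\int_{\eta/4}^\eta\frac{x-\eta/4}{x(1-x)}\,dx\ge\frac12\int_{\eta/2}^\eta\frac{dx}{1-x}\ge\frac14\log\frac1{1-\eta},
\]
so that probability is at most $\kappa^{1/4}$. Bounding the Gaussian density on the complementary event, we get
\begin{equation}\label{eq:ball}
\p(|v^\T w_i|\le t)\le\kappa^{1/4}+2t\le4t\qquad\text{for }t\ge t_0:=\kappa^{1/4}/2 .
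\end{equation}

For $\ell\ge2r$, let $\psi_\ell$ be the smallest singular value of $[w_1\dots w_\ell]$. If $\psi_\ell\le t$, the polyhedron $\{x:|x^\T w_i|\le t,\ i\in[\ell]\}$ contains a unit vector. There are two possibilities.
\begin{itemize}
\item The $w_i$ span $\R^r$. Then the polyhedron is bounded and has a vertex $x$ with $\nn x_2\ge1$. This vertex is determined by $r$ of the $w_i$ and $r$ signs. Put $v=x/\nn x_2$.
\item The $w_i$ do not span $\R^r$. Then some $r-1$ of them span all the others. Let $v$ be a unit normal to these, chosen by a fixed measurable rule.
\end{itemize}
In both cases, $v$ is a function of at most $r$ of the vectors, and all the others satisfy $|v^\T w_i|\le t$. The number of choices of indices and signs is $2^r\binom\ell r+\binom\ell{r-1}\le3^\ell$. By independence, \eqref{eq:ball} and a union bound,
\begin{equation}\label{eq:smin}
\p(\psi_\ell\le t)\le3^\ell(4t\wedge1)^{\ell-r}\le(36t)^{\ell/2},\qquad t\ge t_0 .
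\end{equation}

Let $\mathcal G=\{\psi_m>t_0\}$. Then $\p(\mathcal G^c)\le(18\kappa^{1/4})^{m/2}\le\kappa^{m/16}$. Since $S\succeq\psi_m^2\Lambda$, \eqref{eq:reduce} gives $\delta(R)\le\tau(r)+\psi_m^{-2}\sum_i\nn{z_i^+}_2^2$ on $\mathcal G$. On this event we also have $\psi_m\ge\psi^{(i)}\vee t_0$, where $\psi^{(i)}$ is computed without $w_i$ and is thus independent of $z_i^+$. By \eqref{eq:smin} with $\ell=m-1\ge8$,
\[
\E[(\psi^{(i)}\vee t_0)^{-2}]=\int_{t_0}^\infty\frac{2}{t^3}\,\p(\psi^{(i)}\le t)\,dt\le\int_0^\infty\frac2{t^3}\{(36t)^4\wedge1\}\,dt=2592 .
\]
Hence $\E[\delta(R)\mathbf 1_{\mathcal G}]\le(1+2592m)\tau(r)$.
\end{proof}

\step{4} Let $N=ks$, $m=3000k$ and $R=[R_1\;R_2\;R_3]\sim\Mix(3m,s)$, with three independent blocks of $m$ columns. Then $\delta(R)\le\min_i\delta(R_i)$.

Let $r$ be the number of indices $j\le k\wedge p$ with $\lambda_j\ge1/(2N)$. If $\lambda_j<1/(2N)$, then $(1-\lambda_j)^N\ge1/2$. Consequently
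\[
\tau:=\tau(r)\le\tau(k)+2M(N),
\]
and it suffices to show that $\E[\delta(R)]\le6\tau+M(N)$. This is trivial if $r=0$, because then $\tau=1$. Assume $r\ge1$, and put
\[
\kappa=(1-\lambda_r)^s,\qquad \mathcal J=\{j\le r:s\lambda_j\le1/2\},\qquad \epsilon_k=2ke^{-m/96}.
\]
The definition of $M$ and the bound \eqref{eq:explicit} give
\begin{equation}\label{eq:backup}
M(N)\ge\lambda_r\kappa^k,\qquad \E[\delta(R_3)]\le2\tau+1/s .
\end{equation}
From now on, $\nu$ refers to $R_1$. By Lemma \ref{lem:count},
\begin{equation}\label{eq:nu}
\E[\nu(u)]\le2\sum_{j\in\mathcal J}e^{-ms(\lambda_j+u)/48}+\epsilon_k,\qquad \p(\nu(1/s)>0)\le\epsilon_k .
\end{equation}
For $j\in\mathcal J$, we have $96/(ms)\le1/(4N)\le\lambda_j/2$. Since $\lambda_j\le1/2$, we also have $e^{-ms\lambda_j/48}\le e^{-2N\lambda_j}\le(1-\lambda_j)^N$. Therefore
\begin{equation}\label{eq:mass}
\int_0^\infty2\sum_{j\in\mathcal J}e^{-ms(\lambda_j+u)/48}\,du=\frac{96}{ms}\sum_{j\in\mathcal J}e^{-ms\lambda_j/48}\le\frac{M(N)}2 .
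\end{equation}

\emph{Case 1: $\kappa>\kappa_0$.} If $\nu(1/s)=0$, we use \eqref{eq:layer} for $R_1$, where the integral now extends only over $[0,1/s]$. Otherwise we use $R_3$. By independence and \eqref{eq:backup}--\eqref{eq:mass},
\[
\E[\delta(R)]\le5\tau+\frac{M(N)}2+\frac{\epsilon_k}s+\epsilon_k\Big(2\tau+\frac1s\Big).
\]
In this case $M(N)\ge\kappa_0^k/(2ks)$. Since $m/96>31k$ and $\log(1/\kappa_0)<24$, we get $2\epsilon_k/s\le8k^2e^{-7k}M(N)\le M(N)/2$. As $2\epsilon_k\le1$, the claim follows.

\emph{Case 2: $\kappa\le\kappa_0$.} Now $s\lambda_r\ge1-\kappa>1/2$. So $\mathcal J$ is empty, and $\p(\nu(0)>0)\le\epsilon_k$. If $\nu(0)=0$, we use \eqref{eq:layer} for $R_1$. Otherwise we use $R_2$ if its event $\mathcal G$ from Lemma \ref{lem:small} occurs, and $R_3$ if it does not. By independence,
\[
\E[\delta(R)]\le5\tau+\epsilon_k\big\{2600\,m\,\tau+\kappa^{m/16}(2\tau+1/s)\big\}.
\]
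Here $\kappa^{m/16}/s\le2\lambda_r\kappa^k\le2M(N)$. Moreover, $\epsilon_k(2600m+2)\le1.6\cdot10^7k^2e^{-31k}\le1$ and $2\epsilon_k\le1$. The claim follows again, which proves part i) with $C=9000$. \qed

\vskip1ex\noindent\textbf{Remark.} Steps 1 and 2 also hold for sign weights. The only change is that $3$ becomes $1$ in \eqref{eq:fourth} and in $Z$. Integrate Lemma \ref{lem:count} over all $u\ge0$. The indices in $\mathcal J$ contribute at most $M(N)/2$ by \eqref{eq:mass}, and every other index contributes $192\lambda_je^{-m/96}/m$. Thus \eqref{eq:layer} gives $\E[\delta(R_1)]\le5\tau+M(N)/2+e^{-k}$, which implies the claim in \S\ref{sec:further}.

\section{Proof of Theorem \ref{theo:main} ii)}

The bound $\delta(R)\ge\tau(k)$ holds for every design by the Eckart--Young theorem. For the other bound we may assume $N\le d$, since otherwise $\varepsilon_d>1$.

Let $d_j=\lfloor(d-p)\lambda_j\rfloor$ and $\mu_j=d\lambda_j-d_j>0$. Then $d_0=\sum_j\mu_j=d-\sum_jd_j$ is an integer in $[p,2p)$. The vector $(\mu_1,\dots,\mu_p,0,\dots,0)\in\R^{d_0}$ majorizes $(1,\dots,1)$. By Horn's theorem \cite{Horn}, it is the vector of eigenvalues of a real symmetric matrix with unit diagonal. Factoring that matrix gives unit vectors $b_1,\dots,b_{d_0}\in\R^p\subseteq\R^n$ with $\sum_ib_ib_i^\T=\sum_j\mu_je_je_j^\T$.

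Let the columns of $X/\sqrt n$ be the $b_i$ together with $d_j$ copies of $e_j$ for each $j\in[p]$. Arrange them in a uniformly random order, independently of $R$. This design is standardized and has $K=\sum_j\lambda_je_je_j^\T$, so
\[
\delta(R)=\sum_j\lambda_j\nn{(I-P_{XR})e_j}_2^2 .
\]
Condition on $R$, and fix $N$ positions that include all its nonzero rows. The columns of $X$ at these positions form a uniform sample without replacement. If this sample contains no $b_i$ and no copy of $e_j$, then $P_{XR}e_j=0$.

The sample contains some $b_i$ with probability at most $2pN/d$. The total variation distance between sampling with and without replacement is at most $N^2/(2d)$. Since $d_j/d\le\lambda_j$, the sample contains no copy of $e_j$ with probability at least $(1-\lambda_j)^N-N^2/(2d)$. Summing over $j$ with weights $\lambda_j$ shows that $\delta(R)$ has mean at least $M(N)-\varepsilon_d$ over $R$ and the order. Some fixed order therefore satisfies the bound. \qed

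\section{Proof of Corollary \ref{coro:risk}}

Let $r^*$ attain the minimum that defines $\bar{\mathcal E}_{\rm PCR}$. If $r^*=0$, take $R=0$. Otherwise let $k=r^*\wedge N$, $s=\lceil N/k\rceil$ and $R\sim\Mix(Ck,s)$. Then $N\le ks\le2N$, and $\tau(k)\le\tau(r^*)+M(N)$ by \eqref{eq:tauM}. Theorem \ref{theo:main} i) gives
\[
\E[\bar{\mathcal E}(R)]\le6\tau(r^*)+19M(N)+C\sigma^2r^*/n\le C\,\bar{\mathcal E}_{\rm PCR}+19M(N).
\]
For the converse, $\delta(R)\ge\tau(\mathrm{rank}(XR))$ implies $\bar{\mathcal E}(R)\ge\bar{\mathcal E}_{\rm PCR}$ for every design. The remaining bound follows from $\bar{\mathcal E}(R)\ge\delta(R)$ and Theorem \ref{theo:main} ii). \qed

\end{document}
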